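# HOW MUCH MUST A ZERO REMEMBER? HORIZON-FREE MEMORY LAWS FOR DELETING INACTIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weights behind a zero gate still act on training through the sums used in projection, clipping and line search. For projected gradient steps with an isotropic quadratic anchor, one number is known to replace them. We ask how many numbers a continuous summary needs to report the corresponding averages within $\varepsilon$, for any number of removed weights, any horizon, and every future control sequence.

For projected gradient steps that preserve order on a bounded invariant range, with an even, real-analytic, separable anchor, exactly four laws occur: $1$, $\Theta(\log\frac1\varepsilon)$, $\Theta(\log^2\frac1\varepsilon)$ and $\Theta(1/\varepsilon)$. Outside the quadratic case, the critical points of the anchor decide which law holds. More generally, every analytic coordinatewise optimizer with uniformly exponentially stable removed dynamics needs only polylogarithmic memory. For AdamW with positive decay and learning rates in a fixed stable range, logarithmic memory suffices. Adam with coupled decay and global clipping behaves oppositely. Above an explicit hyperparameter threshold, $n$ removed weights need $(1-O(\varepsilon))n$ numbers in the worst case. All results are in real arithmetic and assume that the removed gates stay at zero.

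## 1 INTRODUCTION

A weight can stop contributing to predictions and remain part of the optimizer. It occupies a shared norm budget, enters a clipping norm, and changes the objective that a line search compares. Anonymous (2026) showed how to delete such weights in gated low-rank training. Their optimizer uses gradient steps, one Euclidean ball and an isotropic quadratic anchor. All removed residuals then shrink by a common factor, so their squared norm is an exact substitute.

With a robust penalty, Fisher weights or adaptive moments, the common factor disappears. It is then unclear whether deletion is possible at all. Since global sums are computed to finite accuracy in practice, we ask for the memory needed *at accuracy $\varepsilon$, for the rest of training*.

**Two obstacles.** An upper bound must survive arbitrarily many nonlinear updates, whose step sizes and projection factors are chosen after the weights are gone. A lower bound must use only the few averages that the optimizer actually reads. We meet the first obstacle by bounding the total distortion of a complex orbit. We meet the second by using future controls to turn one squared norm into many independent measurements.

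**Contributions.** We classify analytic anchors with matching upper and lower bounds (Theorem 3). We give one condition for polylogarithmic memory and one that forces polynomial memory, for general coordinatewise optimizers (Theorem 6). We also show that clipped Adam can be incompressible at constant error (Theorem 8).

| Rule for the removed weights | Example | Numbers needed |
|---|---|---|
| Quadratic anchor (Anonymous, 2026) | $x^2$ | $1$ |
| Other anchor, one nondegenerate critical point | $\log\cosh x$, $\log(1+4x^2)$ | $\Theta(\log\frac1\varepsilon)$ |
| Anchor with one degenerate critical point | $x^4$ | $\Theta(\log^2\frac1\varepsilon)$ |
| Anchor with a further critical point | $\sin^2\pi x$ | $\Theta(1/\varepsilon)$ |
| Stable analytic rule, $d$ numbers per weight | | $O(\log^d\frac1\varepsilon)$ |
| Stable decoupled decay | AdamW | $O(\log\frac1\varepsilon)$ |
| Coupled decay and clipping, above threshold | Adam | $\ge(1-O(\varepsilon))n$ |

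Table 1: Worst-case memory over all horizons. The first four rows use Assumption 2. The others use the hypotheses of Theorem 6, Corollary 7 and Theorem 8.

## 2 THE SUMMARY PROBLEM

**Removed weights and controls.** Consider $n$ weights whose gates stay at zero, by a certificate or a permanent mask. Their data gradients vanish. Weight $i$ has a checkpoint state $z_i$ in a compact convex set $K\subset\mathbb R^d$. An accepted step applies one continuous map $T_\theta$ to every state. The *control* $\theta$ collects the shared scalars, such as the step size and the projection or clipping factor. The rest of the optimizer reads only averages of continuous *observables* $\psi$.

A *word* is a finite composition $g=T_{\theta_t}\circ\cdots\circ T_{\theta_1}$ with $t\ge0$. A *response* is a function $f=\psi\circ g$ on $K$. Every future reading has the form
$$\bar f(z)=\frac1n\sum_{i=1}^n f(z_i).$$

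**Definition 1 (Summary).** *An $\varepsilon$-summary of size $N$ is a continuous map $E:K^n\to\mathbb R^N$ together with an arbitrary decoder. Given $E(z)$, any control sequence and any observable, the decoder must return $\bar f(z)$ within $\varepsilon$. Let $N_n(\varepsilon)$ be the least size, and let $N(\varepsilon)=\sup_nN_n(\varepsilon)$.*

Continuity prevents packing many numbers into the digits of one. Constants below may depend on the update rule, but never on $n$, $\varepsilon$ or the horizon.

**What a summary guarantees.** Run training with the decoded averages, and imagine driving the deleted weights by the controls that this run applies. Definition 1 covers that control sequence, although it was chosen adaptively. The reduced run is therefore exactly a full run in which each removed average is perturbed by at most $\varepsilon$ when read. This is a backward error guarantee, like the one for rounded summation, and it does not weaken with time.

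**The reference update.** Let $x_i$ be the residual of weight $i$ from its anchor. Replace the quadratic penalty of Anonymous (2026) by $\sum_i\varphi(x_i)$ and keep the shared ball of radius $R$. A trial with step $h$ and projection factor $\eta\in(0,1]$ gives
$$x^+=T_{h,\eta}(x)=\eta\,\bigl(x-h\varphi'(x)\bigr).\tag{1}$$
The projection and the acceptance test, including rejected trials, read the averages of
$$(x-h\varphi'(x))^2,\quad \varphi(x),\quad \varphi(x^+),\quad (x^+-x)^2,\quad \varphi'(x)(x^+-x).\tag{2}$$
Gate updates leave the $x_i$ unchanged and need only the average of $\varphi$.

**Assumption 2 (Analytic anchor).** *The function $\varphi:\mathbb R\to\mathbb R$ is even, real analytic and nonconstant, with $\varphi(0)=0$ and $\varphi'(1)\ge0$. Removed residuals lie in $[-1,1]$. Trial steps range over $[0,h_{\max}]$ and accepted steps over $[0,\bar h]$, where $0<\bar h\le h_{\max}$ and $\bar h\varphi''\le1$ on $[0,1]$.*

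For a quadratic anchor, the last condition is the source paper's condition on accepted steps. Accepted maps are odd, and they are nondecreasing from $[0,1]$ into itself. The observables are even, so we take $K=[0,1]$. They include $x^2$, vanish at zero, and are holomorphic with a common bound on one complex neighborhood of $K$.

It is natural to allow every control. The step belongs to the controller. If $R^2\ge n(1+\varepsilon)$, a suitable gradient on the retained weights produces any $\eta\in(0,1]$ at a step $0<h\le\bar h$. Definition 1 thus asks for a summary that works for every controller and gradient stream, as the squared norm does for a quadratic anchor.

**A radius that no longer suffices.** Take $\varphi(x)=x^4/4$ and $h=1/3$. The residual pairs $(1,0)$ and $(2^{-1/2},2^{-1/2})$ both have norm one. After the gradient step, their squared norms are $4/9$ and $25/36$.

## 3 FOUR MEMORY LAWS

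**Theorem 3 (Classification of anchors).** *Under Assumption 2, exactly one of the following holds as $\varepsilon\downarrow0$.*

1. *$\varphi$ is quadratic, and $N(\varepsilon)=1$.*
2. *$\varphi$ is not quadratic, $\varphi'>0$ on $(0,1]$ and $\varphi''(0)>0$. Then $N(\varepsilon)=\Theta(\log\frac1\varepsilon)$.*
3. *$\varphi'>0$ on $(0,1]$ and $\varphi''(0)=0$. Then $N(\varepsilon)=\Theta(\log^2\frac1\varepsilon)$.*
4. *$\varphi'$ has a zero in $(0,1]$. Then $N(\varepsilon)=\Theta(1/\varepsilon)$.*

*Each order is attained by running the unchanged update (1) on that many virtual weights with fixed nonnegative masses.*

Convexity is not the dividing line. The nonconvex penalty $\log(1+4x^2)$ is cheaper than the convex penalty $x^4$. There are also no intermediate rates. Any nonquadratic term forces at least logarithmic memory, and nothing lies between $\log^2\frac1\varepsilon$ and $1/\varepsilon$.

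The proof reduces to two lemmas. The first is local moment matching (Tchakaloff, 1957; Wang et al., 2025). The second adapts the antipodal argument of DeVore et al. (1989).

**Lemma 4 (Virtual weights).** *Cover $K$ by $J$ open polydiscs with real centers and a possibly empty open set $U$. Suppose that every response satisfies $|f|\le\varepsilon/2$ on $K\cap U$, and extends holomorphically, with modulus at most $B$, to each polydisc with its radii doubled. Then $N(\varepsilon)=O(J\log^d(B/\varepsilon))$ for $\varepsilon\le B/2$. The bound is attained by virtual weights that follow the original maps.*

*Proof.* On polydisc $j$, the Taylor polynomial $P_j$ of degree $D$ has error at most $B\sum_{|\alpha|>D}2^{-|\alpha|}$. This is at most $\varepsilon/2$ for some $D=O(\log(B/\varepsilon))$. Take a continuous partition of unity $\chi_0,\dots,\chi_J$ on $K$ subordinate to the cover, with $\chi_0$ belonging to $U$. Then $\sum_{j\ge1}\chi_jP_j$ is within $\varepsilon/2$ of $f$.

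Store the averages of the $N=O(JD^d)$ functions $\chi_j(z)z^\alpha$, for $j\ge1$ and $|\alpha|\le D$. By Carathéodory's theorem, some probability measure on $N+1$ points of $K$ has the same averages. Its integral of any response is within $\varepsilon$ of $\bar f$. □

For a finitely supported signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$, and let $\|\sigma\|$ be the sum of its absolute masses.

**Lemma 5 (Separation).** *Suppose that all responses satisfy $|f|\le B$. Let $V$ be an $r$-dimensional space of finitely supported signed measures on $K$ such that $\sup_f|\sigma(f)|\ge\gamma\|\sigma\|$ for all $\sigma\in V$. Then $N(\varepsilon)\ge r-1$ for $\varepsilon<\gamma$. The supremum may include pointwise limits of responses.*

*Proof.* Pointwise limits do not change the supremum. The measures of total mass zero form a subspace $V_0$ of dimension at least $r-1$, supported on common points $y_1,\dots,y_k$. If $\sigma\in V_0$ and $\|\sigma\|=2$, its positive part $\sigma^+$ is a probability measure.

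Let $Q_\sigma:[0,1]\to K$ take the values $y_j$ on consecutive intervals of lengths $\sigma^+(\{y_j\})$. Define a checkpoint by
$$z_i(\sigma)=n\int_{(i-1)/n}^{i/n}Q_\sigma(s)\,ds\in K.$$
It is continuous in $\sigma$. At most $k$ of the $n$ cells contain a jump of $Q_\sigma$, so $|\bar f(z(\sigma))-\sigma^+(f)|\le2Bk/n$.

Suppose that a summary has size at most $r-2$. The Borsuk–Ulam theorem gives a $\sigma$ for which $z(\sigma)$ and $z(-\sigma)$ have the same code. Hence $|\sigma(f)|\le2\varepsilon+4Bk/n$ for every response. For large $n$, this contradicts $\sup_f|\sigma(f)|\ge2\gamma$. □

*Proof of Theorem 3.* If $\varphi'$ has no zero in $(0,1]$, it is positive there and $\varphi''(0)\ge0$. The cases are therefore exhaustive and disjoint. In case 1 every response is a multiple of $x^2$, so one virtual weight suffices. One number is necessary when $\varepsilon<1/2$.

In cases 2 and 3, every orbit has a bounded budget for distortion, whatever the controls. Appendix A proves this and applies Lemma 4 with $J=O(1)$ and $J=O(\log\frac1\varepsilon)$, respectively. Appendix B constructs the spaces needed for the matching lower bounds in Lemma 5.

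In case 4, words are monotone and observables are uniformly Lipschitz. All responses thus have total variation at most some $C$. Store the order statistics $x_{(\lceil jn/k\rceil)}$, $1\le j\le k$, each with mass $1/k$. These are continuous in the checkpoint. Their distribution function is within $1/k$ of the empirical one, so integration by parts bounds the error by $C/k$.

For the converse, take consecutive zeros $a<b$ of $\varphi'$ in $[0,1]$. Put $T=T_{\bar h/2,1}$. This strictly increasing map fixes $a$ and $b$, and its iterates send all of $(a,b)$ toward one endpoint. The responses $(T^m)^2$ therefore have a discontinuous pointwise limit on $[a,b]$ and are not equicontinuous. Theorem 6(b) below gives $N(\varepsilon)=\Omega(1/\varepsilon)$. □

## 4 STABILITY AND SENSITIVITY FOR GENERAL OPTIMIZERS

The state of a weight may include moments and static labels, such as a Fisher coefficient. Write $z=(y,\lambda)\in K_0\times\Lambda\subset\mathbb R^d$. Here $K_0$ is a compact convex set with nonempty interior that contains $0$, and $\Lambda$ is a nondegenerate compact box or is absent. Call the rule *stable analytic* if:

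- every $T_\theta$ maps $K=K_0\times\Lambda$ into itself and preserves $\lambda$;
- all maps and observables extend holomorphically, with a common bound, to one complex neighborhood of $K$;
- for some $C$ and $\rho<1$, every control sequence satisfies $\|y_t\|\le C\rho^t\|y_0\|$ on $K$.

Stability concerns only the removed weights. Nothing is assumed about the loss or the retained trajectory.

**Theorem 6 (Stable and sensitive rules).**

*(a) Every stable analytic rule has $N(\varepsilon)=O(\log^d\frac1\varepsilon)$, attained by virtual weights.*

*(b) Every rule whose responses are uniformly bounded but not equicontinuous has $N(\varepsilon)=\Omega(1/\varepsilon)$.*

*Proof of (a).* By induction and Cauchy's estimates, words of bounded length are holomorphic on a common neighborhood of $K$, with uniformly bounded first and second derivatives. Their $y$-components vanish at $y=0$ for real labels, and hence for nearby complex labels.

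Let $A$ be the $y$-Jacobian at $(0,\lambda)$, $\lambda\in\Lambda$, of the $y$-component of a word of length $t$. Differentiating along rays gives $\|Ay\|\le C\rho^t\|y\|$ for $y\in K_0$. Since $K_0$ contains a basis, $\|A\|\le C'\rho^t$. Fix $t_0$ with $C'\rho^{t_0}\le1/4$. For small $r$, every word of length $t_0$ has $y$-Jacobian of norm at most $1/2$ on the complex set
$$\mathcal B=\{\|y\|\le r,\ \operatorname{dist}(\lambda,\Lambda)\le r\}.$$
It therefore maps $\mathcal B$ into itself. Shrink $r$ so that shorter words map $\mathcal B$ into the domain of the observables.

Choose $t_1$ such that all real orbits have $\|y_{t_1}\|\le r/2$. A fixed small neighborhood of $K$ is mapped into $\mathcal B$ by all words of length $t_1$, and into the domain of the observables by all shorter words. Every response is holomorphic and uniformly bounded on this neighborhood. Apply Lemma 4 with $J=O(1)$. □

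*Proof of (b).* There are $\gamma>0$, responses $f_j$, and points with $\|a_j-b_j\|\to0$ such that $f_j(b_j)-f_j(a_j)\ge\gamma$. Put $\pi_j=\delta_{b_j}-\delta_{a_j}$ and $A_{ij}=\pi_j(f_i)$. Fix $k$ and let $\tau=\gamma/(4k)$.

Each $f_i$ is uniformly continuous, so after passing to a subsequence, $|A_{ij}|\le\tau$ for $i<j$. The entries are bounded. By Ramsey's theorem, after passing to a further subsequence, all $A_{ij}$ with $i>j$ lie in one interval of length $\tau$.

For $\xi\in\mathbb R^k$, let $\sigma=\sum_l\xi_l(\pi_{2l-1}-\pi_{2l})$. In $\sigma(f_{2m-1})$, the coefficient of $\xi_m$ is at least $\gamma-\tau$, and every other coefficient has modulus at most $2\tau$. Choosing $m$ with $|\xi_m|$ largest gives
$$|\sigma(f_{2m-1})|\ge\frac\gamma2\|\xi\|_\infty\ge\frac{\gamma}{8k}\|\sigma\|.$$
In particular, $\xi\mapsto\sigma$ is injective. Lemma 5 gives $N(\varepsilon)\ge k-1$ for $\varepsilon<\gamma/(8k)$. □

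**Corollary 7 (Diagonal anchors and AdamW).** *With a shared ball and bounded checkpoint states, $N(\varepsilon)=O(\log\frac1\varepsilon)$ in both of the following cases.*

*(a) Gradient steps use the anchor $\frac12\sum_i\lambda_ix_i^2$, with $0<\lambda_-\le\lambda_i\le\lambda_+$. Trial steps are bounded, accepted steps satisfy $0<h_-\le h\le1/\lambda_+$, and the observables are as in (2).*

*(b) AdamW (Loshchilov & Hutter, 2019) uses stabilizer $\delta>0$, decay $\mu>0$ toward the anchor, and learning rates $0<\alpha_-\le\alpha\le1/\mu$. The observables are the squared residual and the squared unprojected candidate.*

*Proof.* Rule (a) is $x^+=\eta(1-h\lambda)x$, which is stable analytic. In (b), let $m$ be the first moment and $s$ the square root of the second. Then
$$m^+=\beta_1m,\qquad s^+=\sqrt{\beta_2}\,s,\qquad x^+=\eta\Bigl[(1-\alpha\mu)x-\frac{\alpha b_1m^+}{b_2s^++\delta}\Bigr].$$
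The bounded bias corrections $b_1,b_2$ are included in the control. A box in $(x,m,s)$ with $s\ge0$ and a large enough $x$-range is invariant. Moreover, $|x_{t+1}|\le(1-\alpha_-\mu)|x_t|+C\beta_1^t|m_0|$. This rule is thus stable analytic too.

The responses are quadratic in $x$ in case (a), and in $(x,m)$ in case (b). Only one variable needs degree $D$ in Lemma 4, so $O(D)$ monomials suffice. □

## 5 CLIPPED ADAM CANNOT FORGET

Now put the decay inside the gradient of Adam (Kingma & Ba, 2015), and clip the full gradient by its global norm. A removed weight follows
$$m^+=\beta_1m+(1-\beta_1)c\mu x,\qquad w^+=\beta_2w+(1-\beta_2)(c\mu x)^2,\qquad x^+=x-\frac{\alpha m^+}{\sqrt{w^+}+\delta}.\tag{3}$$
The parameters $\alpha,\mu,\delta>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$ are fixed. The only control is the clipping factor $c\in(0,1]$. The only observable is $x^2$, which enters the clipping norm.

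For $y\ge0$, define
$$S(y)=\alpha\sum_{k\ge0}\frac{(1-\beta_1)\beta_1^k\mu y}{\delta+\sqrt{(1-\beta_2)\beta_2^k}\;\mu y}.\tag{4}$$
Near zero, $S(y)=\kappa y-by^2+O(y^3)$, with $\kappa=\alpha\mu/\delta$ and $b>0$. The function $S$ is strictly increasing, and $S(y)/y$ decreases strictly from $\kappa$ to $0$. If $\kappa>2$, there are unique $0<x_\star<\bar x$ with $S(x_\star)=2x_\star$ and $S(\bar x)=\bar x$.

**Theorem 8 (Incompressibility at constant error).** *Suppose that $\alpha\mu>2\delta$. Let checkpoints have zero moments and residuals in any fixed nondegenerate compact interval inside $(0,\bar x)$. With or without the usual bias correction,*
$$N_n(\varepsilon)\ge(1-\vartheta)\,n,\qquad\vartheta=2\varepsilon/x_\star^2.$$
*If $\vartheta\le1/2$, a finite code with no continuity requirement needs at least $(1-H_2(\vartheta))n$ bits, where $H_2$ is the binary entropy.*

For $\alpha=10^{-3}$ and $\delta=10^{-8}$, the condition is $\mu>2\times10^{-5}$. The proof shows that clipping factors alone can make Adam count the weights in any chosen finite set of values.

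**Lemma 9 (Selection).** *Suppose that $\kappa>2$. Let $Z\subset(0,\bar x)$ be finite and let $A\subseteq Z$. Starting from zero moments, some sequence of responses converges on $Z$ to $x_\star^2\mathbf 1_A$.*

*Proof.* First omit bias correction and allow $c=0$. Call a map $G:[0,\bar x)\to[0,\bar x)$ *attainable* if it has the following property. For any finite set of inputs and any tolerance, one word takes each $(x,0,0)$ to within that tolerance of $(\pm G(x),0,0)$, keeping $|x_t|<\bar x$ throughout.

Pointwise limits of attainable maps are attainable when their values lie in $[0,\bar x)$. Compositions are attainable too. Choose the word for the second map first. It commutes with $(x,m)\mapsto(-x,-m)$ and, by continuity, tolerates a small error in its starting state. Then choose the word for the first map to that accuracy.

*Pulses.* Apply the control $c$ once and then the control $0$ repeatedly. After $k$ zero controls, the moments are $(1-\beta_1)\beta_1^kc\mu x$ and $(1-\beta_2)\beta_2^k(c\mu x)^2$. They tend to zero while the residual moves monotonically to $x-S(cx)\in(-\bar x,\bar x)$. Thus
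$$P_c(x)=|x-S(cx)|$$
is attainable. By (4), the $j$-fold iterate of $P_{s/j}$ tends to $x\mapsto e^{-\kappa s}x$ as $j\to\infty$. Every dilation $x\mapsto\omega x$ with $0<\omega\le1$ is therefore attainable.

*Erasing one value.* Put $c(y)=S^{-1}(y)/y\in(0,1)$ for $0<y<\bar x$, and $c(0)=1/\kappa$. Then $c(y)=\kappa^{-1}+b\kappa^{-3}y+O(y^2)$. For fixed $x,\xi\ge0$, as $\omega\downarrow0$,
$$P_{c(\omega\xi)}(\omega x)=b\kappa^{-2}\omega^2\,x|x-\xi|+O(\omega^3).\tag{5}$$
The left side is exactly zero at $x=0$ and at $x=\xi$.

Suppose that the current nonzero values are distinct. With $\xi=0$, the map (5) squares their ratios up to an arbitrarily small error. Finitely many applications make all ratios between consecutive values at least $2$.

Now let $\xi$ be the current position of the value to be erased. The other nonzero values lie in $(0,\xi/2]\cup[2\xi,\infty)$. On this set, $x|x-\xi|$ is positive and strictly increasing. For small $\omega$, the map (5) therefore erases the chosen value and keeps the others positive and distinct. Repeat until exactly the descendants of $A$ remain nonzero.

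*Amplifying the survivors.* The map $P_1(x)=S(x)-x$ preserves $(0,\bar x)$ and fixes $0$ and $x_\star$. For $x\in(0,\bar x]\setminus\{x_\star\}$,
$$-1<\frac{P_1(x)-x_\star}{x-x_\star}<1.$$
The left inequality holds because $S$ increases. The right one holds because $S(x)-2x$ has the sign of $x_\star-x$.

The distance to $x_\star$ thus decreases along every positive orbit. Any accumulation point $y$ satisfies $|P_1(y)-x_\star|=|y-x_\star|$, so it is $0$ or $x_\star$. Zero is excluded, because an iterate in $(0,x_\star)$ is already at distance less than $x_\star$. Iterating $P_1$ sends every survivor toward $x_\star$ and leaves erased values at zero.

*Returning to the actual rule.* Fix a finite word that achieves the desired accuracy. Precede it by a long run of zero controls. This leaves $(x,0,0)$ unchanged and makes the later bias corrections arbitrarily close to one. Finally, replace every zero control by a sufficiently small positive one. By continuity, both changes have an arbitrarily small effect. □

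*Proof of Theorem 8.* Let a summary have size $N<n$. Choose distinct interior points $e_1,\dots,e_n$ of the checkpoint interval. For $Q$ on the unit sphere of polynomials of degree at most $N$, put
$$x_i(Q)=e_i+\tau Q(e_i).$$
Take $\tau$ so small that the ranges of different coordinates are disjoint and stay in the interval. By Borsuk–Ulam, some $x(Q)$ and $x(-Q)$ have the same code.

The set $A=\{x_i(Q):Q(e_i)\ne0\}$ contains at least $n-N$ entries of $x(Q)$ and none of $x(-Q)$. Lemma 9 gives $x_\star^2(n-N)/n\le2\varepsilon$, which is the first claim.

For the second claim, give each coordinate two possible values, with all $2n$ values distinct. By Lemma 9, checkpoints with the same code differ in at most $\vartheta n$ coordinates. Each code therefore serves at most $2^{H_2(\vartheta)n}$ of the $2^n$ checkpoints. □

The construction keeps $|x_t|<\bar x$. If the clipping threshold exceeds $\mu\sqrt{n(\bar x^2+\varepsilon)}$, every control it uses is produced by a suitable gradient norm on the retained weights.

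## 6 WHAT THE LAWS BUY

**Accuracy and staged release are cheap in the logarithmic classes.** Absolute error $\varepsilon$ in the removed *sums* requires tolerance $\varepsilon/n$. This costs $O(\log(n/\varepsilon))$ virtual weights in case 2 of Theorem 3 and in Corollary 7.

Lemma 4 also applies to weighted inputs. Newly removed weights can therefore be merged with the current virtual ones and compressed again. Since $K$ is invariant, every later reading is again a response, and the errors of successive compressions add. Thus $k$ releases require only tolerance $\varepsilon/k$ at each release.

**Scope.** We do not certify that a gate stays at zero, and we report no experiments. The guarantee is a backward error. A sensitive retained loss can amplify it, as it can amplify rounding. The lower bounds are worst-case statements about summaries formed before the future is known. They use large $n$ or long, specially chosen control sequences, sometimes with very small steps. Lemma 9 has no quantitative bound on its horizon and passes through very small real numbers. It does not describe a typical floating-point run.

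**Related guarantees and conclusion.** Anonymous (2026) posed the deletion problem and proved the exact quadratic reduction, including the idea of a virtual coordinate. Wang et al. (2025) compress permutation-symmetric objects to polylogarithmic size by moment matching. Their training result assumes analyticity of the whole training map, which they expect for finitely many steps. Their lower bound chooses an adversarial test function. Our setting is restricted to inactive weights, but our upper bounds are uniform in time and controls. Our lower bounds use only the optimizer's own observables and apply to every continuous encoder.

Hu et al. (2026) and Zhang et al. (2026) bound the effect of compressed optimizer state on the next update. Populations driven by a common input and read through averages are studied in ensemble control (Chen, 2019; Narayanan et al., 2020). Products of logarithms are familiar in numerical ranks of Cauchy and Hankel matrices (Beckermann & Townsend, 2017). Bock & Weiß (2019) found limit cycles of Adam, and Sabri (2026) analyzes its coupled decay on weights with no data gradient.

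The one-number reduction is the first of four laws. At positive tolerance, cheap deletion extends to every stable analytic rule. It becomes polynomially expensive when the anchor has a second critical point, and it can fail entirely under clipped Adam.

## A DISTORTION BUDGET AND UPPER BOUNDS

**One budget for all horizons.** In cases 2 and 3, put $W(x)=\varphi'(x)/x$. This is the average of $\varphi''$ on $[0,x]$, so $0\le hW\le1$ for accepted steps. Real orbits satisfy $x_{t+1}=\eta_tx_t(1-h_tW(x_t))$ and are nonincreasing.

Fix $b\in(0,1)$. Let $\tau$ be the last step of a word that starts at a point $x_\tau\ge b$, if there is one. Then $b\le\exp(-\sum_{t<\tau}h_tW(x_t))$. Consequently,
$$\sum_{t:\,x_t\ge b}h_tW(x_t)\le1+\log(1/b).\tag{6}$$
Note also that $W$ has a positive minimum on $[b,1]$.

**Case 2.** Let $\mu=\varphi''(0)$. Choose $b$ so that $|\varphi''-\mu|\le\mu/2$ on the complex disc of radius $2b$. Choose $r\le b$ so that $\varphi''$ and the observables are bounded and holomorphic within distance $r$ of $[0,1]$.

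Write a complex orbit as $x_t+d_t$, with $x_t$ a real orbit under the same controls. While $|d_t|\le r$,
$$d_{t+1}=\eta_td_t\Bigl(1-h_t\int_0^1\varphi''(x_t+sd_t)\,ds\Bigr).$$
If $x_t<b$, the bracket has modulus at most $1-h_t\mu/2\le1$. Otherwise its modulus is at most $1+Ch_tW(x_t)$. By (6), $|d_t|\le C'|d_0|$, with $C'\ge1$ independent of the word. The induction closes when $|d_0|\le r/C'$.

All responses are thus holomorphic and uniformly bounded on one neighborhood of $[0,1]$. Lemma 4 gives $N(\varepsilon)=O(\log\frac1\varepsilon)$.

**Case 3.** Now $W(x)=ax^p(1+O(x^2))$, with $a>0$ and $p\ge2$. Since $\bar h\varphi''\le1$ and $\varphi''(0)=0$, we have $\bar hW<1$ on $[0,1]$. Hence $1-hW$ is bounded away from zero near $[0,1]$, uniformly in $h\le\bar h$.

For $x_0>0$, write a complex orbit as $x_te^{\zeta_t}$. While $|\zeta_t|\le r$, for a small fixed $r$,
$$\zeta_{t+1}=\zeta_t\Bigl(1-\int_0^1\frac{h_t\,yW'(y)}{1-h_tW(y)}\,ds\Bigr),\qquad y=x_te^{s\zeta_t}.$$
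Choose $b$ and $r$ small. If $x_t<b$, the integrand equals $u(1+e)$, where $u=h_tpa\,x_t^p\in[0,1]$ and $|e|\le1/2$. The bracket then has modulus at most one. Otherwise its modulus is at most $1+Ch_tW(x_t)$. Again (6) gives $|\zeta_t|\le C'|\zeta_0|$ whenever $|\zeta_0|\le r/C'$.

For a fixed $r'>0$, all responses are therefore holomorphic and uniformly bounded on every disc $|x-x_0|<2r'x_0$, $0<x_0\le1$. Also $|f(x)|\le Cx^2$ on $[0,1]$, because orbits do not increase and the observables are uniformly $O(x^2)$. Hence $|f|\le\varepsilon/2$ on $[0,c\sqrt\varepsilon)$. The rest of $[0,1]$ is covered by $O(\log\frac1\varepsilon)$ discs of radius $r'x_0$. Lemma 4 gives $N(\varepsilon)=O(\log^2\frac1\varepsilon)$.

## B LOWER BOUNDS FROM THE SQUARED NORM

**Available flows.** Fix $t,c\ge0$ and take $m$ steps with $h=t/m$ and $\eta=1-c/m$. As $m\to\infty$, these words converge to the time-one flow of
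$$\dot x=-t\varphi'(x)-cx.\tag{7}$$
The square of this flow is a pointwise limit of responses and may be used in Lemma 5. Below, $C$ may change from line to line.

### Case 2

**A triangular matrix.** Write $v(x)=\varphi'(x)-\mu x=ax^{p+1}+\cdots$, with $a\ne0$ and $p\ge2$. Let $Y(x,t,s)$ be the square of the time-one flow of $\dot x=-tv(x)-sx$, started at $x$. For $(t,s)\in[0,1]\times[\mu,\mu+1]$, this is (7) with $c=s-t\mu\ge0$.

For bounded complex $t,s$, the vector field is $O(|x|)$ near zero. There is therefore a $b\in(0,1]$ such that $Y$ is holomorphic, with $|Y|\le1$, near the closed polydisc
$$|x|\le9b,\qquad |t|,|s|\le9(\mu+1).$$

We first examine $s=0$, although the optimizer cannot produce it. There,
$$Y(x,t,0)=\sum_{j\ge0}\frac{t^j}{j!}(-v\,\partial_x)^jx^2.$$
The coefficient of $t^j$ begins with $c_jx^{2+jp}$, where
$$|c_j|=\frac{|a|^j}{j!}\prod_{i=0}^{j-1}(2+ip)\ge|a|^j.$$
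For $0\le i,j<2r$, let $M_{ij}$ be the Taylor coefficient of $x^{2+ip}t^js^0$ in $Y$. The matrix $M$ is triangular with diagonal $c_j$, so $|\det M|\ge e^{-Cr^2}$. Cauchy's estimates give $\|M\|\le e^{Cr}$. The singular values $\varsigma_1\ge\dots\ge\varsigma_{2r}$ satisfy $|\det M|\le\varsigma_1^{r-1}\varsigma_r^{r+1}$. Therefore
$$\varsigma_r(M)\ge e^{-Cr}.\tag{8}$$

**Returning to available controls.** Interpolate $Y$ with degree $D$ in each variable, using $D+1$ equally spaced nodes in each of $[0,b]$, $[0,1]$ and $[\mu,\mu+1]$.

Consider one variable, with nodes in $[-\rho,\rho]$ and a function bounded by one on $|z|\le9\rho$. Hermite's remainder formula bounds the interpolation error on $|z|\le\rho$ by $\frac98(\frac28)^{D+1}\le4^{-D}$. In particular, the interpolant is bounded by $2$ there. Applying this successively to the three variables bounds the total error by $7\cdot4^{-D}$ on $|x|\le b$, $|t|,|s|\le\mu+1$.

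Let $\widetilde M$ be the corresponding coefficient matrix of the interpolant. Cauchy's estimates give $\|\widetilde M-M\|\le e^{Cr}4^{-D}$. Take $D=C_1r$ for a large fixed integer $C_1$. Then (8) also holds for $\widetilde M$, with a different constant.

The Lagrange formula gives
$$\widetilde M_{ij}=\iint Y(x,t,s)\,d\nu_i(x)\,d\pi_j(t,s),$$
where $\nu_i$ and $\pi_j$ are signed measures on the nodes. Their masses are coefficients of Lagrange basis polynomials, or products of two such coefficients. On the unit disc, the $l$-th basis polynomial is bounded by $C^DD^D/(l!\,(D-l)!)\le(2eC)^D$. Hence $\|\nu_i\|,\|\pi_j\|\le e^{Cr}$.

On an $r$-dimensional subspace of $\mathbb R^{2r}$, we have $\|\widetilde M^\top\xi\|\ge e^{-Cr}\|\xi\|$. For $\xi$ in this subspace, put $\sigma=\sum_i\xi_i\nu_i$. Since $(\widetilde M^\top\xi)_j=\int\sigma(Y(\cdot,t,s))\,d\pi_j$, some available node $(t,s)$ satisfies
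$$|\sigma(Y(\cdot,t,s))|\ge e^{-Cr}\|\xi\|\ge e^{-C'r}\|\sigma\|.$$
The first inequality also shows that $\xi\mapsto\sigma$ is injective. Lemma 5 gives $N(\varepsilon)\ge r-1$ for $\varepsilon<e^{-C'r}$. Thus $N(\varepsilon)=\Omega(\log\frac1\varepsilon)$.

### Case 3

**A power kernel.** Use the flow $\dot x=-\varphi'(x)=-ax^{p+1}(1+O(x^2))$. Put $z=x^{-p}$ and $q=2/p$. Then $\dot z=pa(1+O(z^{-q}))$, and $z$ increases.

Let $Y(z,\tau)$ be the value of $x^2$ at time $\tau/(pa)$, starting from $x=z^{-1/p}$. Uniformly in $\tau\ge0$, as $z\to\infty$,
$$Y(z,\tau)=(z+\tau)^{-q}\bigl(1+O(z^{-q})\bigr).\tag{9}$$
For large $\ell$, set
$$\Delta=\frac{8\pi}{q\ell},\qquad k=\lfloor\ell/\Delta\rfloor=\Theta(\ell^2),\qquad z_j=e^{\ell+j\Delta}\quad(0\le j<k).$$
By (9),
$$(z_iz_j)^{q/2}\,Y(z_i,z_j)=\Phi((i-j)\Delta)+O(e^{-q\ell}),\qquad\Phi(u)=\bigl(2\cosh\tfrac u2\bigr)^{-q}.\tag{10}$$

**Its smallest singular value.** The beta integral and Stirling's formula give
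$$\widehat\Phi(\xi)=\int_{\mathbb R}\Phi(u)e^{\mathrm i\xi u}\,du=\frac{|\Gamma(q/2+\mathrm i\xi)|^2}{\Gamma(q)}\ge c\,e^{-4|\xi|}.$$
For $|\omega|\le\pi$ and $\Delta\le1$, Poisson summation yields
$$\sum_{m\in\mathbb Z}\Phi(m\Delta)e^{\mathrm im\omega}=\frac1\Delta\sum_{l\in\mathbb Z}\widehat\Phi\Bigl(\frac{\omega+2\pi l}{\Delta}\Bigr)\ge c\,e^{-4\pi/\Delta}=c\,e^{-q\ell/2}.$$
The eigenvalues of a symmetric Toeplitz matrix are at least the minimum of its symbol. The matrix $[\Phi((i-j)\Delta)]$ therefore has smallest eigenvalue at least $ce^{-q\ell/2}$.

The error matrix in (10) has norm $O(\ell^2e^{-q\ell})$, which is negligible in comparison. Each scaling factor $z_i^{q/2}$ is at most $e^{q\ell}$. For large $\ell$, the matrix $[Y(z_i,z_j)]$ thus has smallest singular value at least $e^{-3q\ell}$.

Every signed measure $\sigma$ on the $k$ points $z_i^{-1/p}$ consequently satisfies
$$\sup_f|\sigma(f)|\ge k^{-1}e^{-3q\ell}\|\sigma\|\ge e^{-4q\ell}\|\sigma\|.$$
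Lemma 5 gives $N(\varepsilon)\ge k-1$ for $\varepsilon<e^{-4q\ell}$. Hence $N(\varepsilon)=\Omega(\log^2\frac1\varepsilon)$, which completes the proof of Theorem 3. □
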